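\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,braket,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eye}{\mathbbm{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\na}[1]{\|#1\|_{\mathrm a}}
\newcommand{\nb}[1]{\|#1\|_{\mathrm b}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\DNE}{\mathrm{DNE}}
\newcommand{\RNE}{\mathrm{RNE}}

\begin{document}

\title{Sharp strong converses for state merging\\ under non-entangling operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma's strong converse for the entanglement cost of state merging uses
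only that the protocol preserves separability when the reference is placed
on Alice's side. We determine how far this hypothesis can be weakened, for
i.i.d.\ pure states in finite dimension. Under the hypothesis itself, the
exact strong converse exponent is that of one-way LOCC. Under dually
non-entangling operations the cost is $\min\{S(A|B),S(B|A)\}$, and under all
non-entangling operations it is $\min\{S(A|B),S(B|A),0\}$. We find the exact
strong converse exponent in both cases, by comparing these operations with
one-way LOCC up to dimension-free factors. For non-entangling operations, a
semidefinite program gives the one-shot cost within six ebits. If the
operations may generate entanglement that vanishes subexponentially, the
cost becomes minus the regularized relative entropy of entanglement. For an
explicit family of states the resulting gap is unbounded, and we find the
whole transition between the two regimes.
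\end{abstract}

\section{Introduction}

A converse theorem concerns a task and a class of operations, and it can be
sharpened in two ways. One can show that the fidelity decays faster beyond
the optimal rate, or that the limit binds a larger class of operations. In
entanglement theory the largest class that creates no entanglement consists
of the non-entangling operations, which only have to map separable states to
separable states. This paper follows both directions for quantum state
merging.

Horodecki, Oppenheim and Winter showed that merging by local operations and
classical communication (LOCC) costs $S(A|B)$ ebits per copy \cite{how}.
One-shot bounds were given in Refs.~\cite{berta,abjt}. Sharma proved an
exponential strong converse with R\'enyi entropies \cite{sharma}, and
Leditzky, Wilde and Datta treated related tasks \cite{lwd}. Berta, Cheng,
Rubboli and Tomamichel recently found the exact exponent for one-way LOCC
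\cite{bcrt}. Beyond LOCC, Streltsov showed that free states with positive
partial transpose (PPT) do not lower the cost of merging a pure state
\cite{streltsov}.

Non-entangling and dually non-entangling operations have been studied mainly
for distillation and dilution \cite{bp,cvgg,lr-second,lr-dne}. There they are
much stronger than LOCC. Both classes distill every entangled state, at rates
given by regularized formulas, and allowing a vanishing amount of entanglement
generation does not change these distillation rates \cite{lr-dne}. We know of
no earlier determination of the merging cost for either class.

Sharma's proof suggests the question. It tracks the R\'enyi relative entropy
of entanglement across the cut that has Alice and the reference on one side,
so it needs only the preservation of separability across that cut. A general
non-entangling operation does not have this property. For such an operation
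one can still drop the reference and track the entanglement of $\rho^{AB}$.
This bounds the yield of merging (minus the cost) by the regularized relative
entropy of entanglement $E^\infty(\rho)$, which can be far above the coherent
informations $-S(A|B)$ and $-S(B|A)$.

We show that the coherent informations are nevertheless the limit. In the
table below, $r$ is the entanglement rate and $e_{A|B}(r)$ is the one-way
exponent of Ref.~\cite{bcrt}, recalled in Theorem~\ref{known}. The classes are
defined in Section~\ref{sec:form}.

\begin{center}\small
\begin{tabular}{lll}
\hline
Operations & Cost & Exponent of $F^2$\\
\hline
non-entangling with a reference & $S(A|B)$ & $e_{A|B}(r)$\\
dually non-entangling & $\min\{S(A|B),S(B|A)\}$
 & $\min\{e_{A|B}(r),e_{B|A}(r)\}$\\
non-entangling & $\min\{S(A|B),S(B|A),0\}$
 & $\min\{e_{A|B}(r),e_{B|A}(r),(-r)_+\}$\\
$2^{-o(n)}$-non-entangling & $-E^\infty(\rho)$
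 & positive below the cost\\
\hline
\end{tabular}
\end{center}

The main work is the converse in the second and third rows. It shows that an
operation which creates no entanglement, and which keeps the correlations with
the reference, cannot distill beyond the better of the two hashing bounds.
Achievability of the exponents rests on Ref.~\cite{bcrt}. The last row follows
from the generalized quantum Stein's lemma \cite{hy,lami} by the method of
Brand\~ao and Plenio \cite{bp}. Our converse inequality is modelled on the
row-plus-column form of the noncommutative Grothendieck and Khintchine
inequalities (see Ref.~\cite{pisier}), although its proof does not use them.

All systems are finite dimensional, logarithms are binary, and
$x_+=\max\{x,0\}$. We write $S$ for the von Neumann entropy and relative
entropy, $\|\cdot\|_p$ for the Schatten norms, and $\|\cdot\|$ for the operator
norm. The fidelity with a pure state is
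$F(\Psi,\omega)=\braket{\Psi|\omega|\Psi}^{1/2}$. Completely positive is
abbreviated to cp, and cptp adds trace preservation. An operator is separable
if it is a sum of tensor products of positive operators. We put
$E^\infty(\rho)=\inf_m\frac1m\min_\sigma S(\rho^{\otimes m}\|\sigma)$, where
$\sigma$ runs over separable states.

Let $\Phi_L$ be the maximally entangled state of Schmidt rank $L$. We use the
following facts from Ref.~\cite{hh}. A separable $Z^{AB}$ satisfies
\begin{equation}\label{red}
Z\le Z^A\otimes\eye,\qquad Z\le\eye\otimes Z^B,\qquad
L\tr\Phi_LZ\le\tr Z .
\end{equation}
The operators $\eye+L\Phi_L$ and $\eye-\Phi_L$ are separable. For $L\ge2$ let
$\Phi_L^\perp=(\eye-\Phi_L)/(L^2-1)$. Since
$\Phi_L+(L-1)\Phi_L^\perp=(\eye+L\Phi_L)/(L+1)$, operators $Z_0,Z_1$ on a
further system of Bob satisfy
\begin{equation}\label{iso}
Z_1\ge(L-1)Z_0\ge0\quad\Longrightarrow\quad
\Phi_L\otimes Z_0+\Phi_L^\perp\otimes Z_1\ \text{is separable}.
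\end{equation}
Finally, a vector $g$ with independent standard complex Gaussian coordinates
satisfies
\begin{equation}\label{wick}
\Ex\,\braket{g|T|g}\proj{g}=T+(\tr T)\eye,\qquad
\Ex\,|\braket{g|T|g}|^2=|\tr T|^2+\|T\|_2^2 .
\end{equation}

\section{The operations and the form of the bounds}\label{sec:form}

Let $\cM$ be a cptp map whose input and output are both divided between Alice
and Bob, and let $\delta\ge0$.
\begin{itemize}
\item $\cM\in\NE_\delta$ ($\delta$-non-entangling) if for every separable
state $\omega$ there is a separable state $\Omega$ with
$\cM(\omega)\le(1+\delta)\Omega$ \cite{bp}. The non-entangling operations are
$\NE=\NE_0$.
\item $\cM\in\DNE_\delta$ if $\cM\in\NE_\delta$ and the adjoint $\cM^\dagger$
maps separable operators to separable operators \cite{cvgg,lr-dne}. The dually
non-entangling operations are $\DNE=\DNE_0$.
\item $\cM\in\RNE$ (non-entangling with a reference) if
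$\cM\otimes\mathrm{id}_E\in\NE$ for every system $E$ on Alice's side.
\end{itemize}
Each class contains LOCC, and $\RNE$ and $\DNE$ are contained in $\NE$.
Sharma's converse for the entanglement rate holds for $\RNE$ with the same
proof.

Two simple operations outside LOCC will matter. Exchanging the systems of
Alice and Bob is in $\DNE$. Giving \emph{all} of Alice's input to Bob is in
$\NE$. Merging is therefore free under $\NE$, and the question for that class
is how many ebits can be gained at the same time.

For a class $\cC$, our one-shot bounds take the form
\begin{equation}\label{form}
\max_jF_j\le F_\cC\le c\sum_jF_j .
\end{equation}
Here $F_\cC$ is the best fidelity in the class, and the $F_j$ are the
fidelities of at most three strategies built from one-way LOCC and these two
operations. For $\delta=0$, the constant $c$ is at most $4\sqrt2$ for every
state and every dimension. Applied to $n$ copies, \eqref{form} shows that the
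exponent of $F_\cC$ is the smallest of the exponents of the $F_j$. The same
conclusion holds whenever $c=2^{o(n)}$.

\section{Three trace norms and separability}

In this section Alice's input is $X$ and Bob's is $Y$. For an operator
$G:XY\to O$, define
\begin{equation}
\na{G}=\tr\sqrt{\tr_YG^\dagger G},\qquad
\nb{G}=\tr\sqrt{\tr_XG^\dagger G}.
\end{equation}
Together with $\|G\|_1$, these are the trace norms of the three ways of
writing the tensor $G$ as a matrix. Each is at least $\|G\|_2$, and none
increases when $G$ is multiplied on the left by a contraction. The dual of
$\nb{\cdot}$ is $W\mapsto\|\tr_XW^\dagger W\|^{1/2}$, and similarly for
$\na{\cdot}$. The Schmidt decomposition reads
\begin{equation}\label{schmidt}
G=\sum_js_j\,G_j\otimes\bra{j},\qquad s_j>0,\qquad \sum_js_j=\nb{G},
\end{equation}
where the $\ket j\in Y$ are orthonormal and the $G_j:X\to O$ have
$\|G_j\|_2=1$.

For a cp map $\Lambda:XY\to O$ with Kraus operators $V_i$, define the seminorm
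\begin{equation}\label{q}
q_\Lambda(G)=\Big(\sum_i|\tr G^\dagger V_i|^2\Big)^{1/2}
=\max_{\sum_i|c_i|^2=1}\Big|\tr G^\dagger\sum_ic_iV_i\Big|.
\end{equation}
If $\Lambda^\dagger(\eye)\le\kappa\eye$, then $\|\sum_ic_iV_i\|\le\sqrt\kappa$,
and so $q_\Lambda(G)\le\sqrt\kappa\,\|G\|_1$. With $h$ a standard Gaussian
vector in $O$, we also define
\begin{equation}\label{Q}
Q_\Lambda(G)=\Ex\bra{h}G\,\Lambda^\dagger(\proj h)\,G^\dagger\ket{h}
=q_\Lambda(G)^2+\tr\Lambda(G^\dagger G),
\end{equation}
where the equality is \eqref{wick} with $T=V_iG^\dagger$. The first expression
shows that $Q_\Lambda\le Q_\Gamma$ as soon as $\Gamma-\Lambda$ is a positive
map. Complete positivity of the difference is not needed. This is how we shall
control a fidelity that involves a reference from a hypothesis that does not.

For a full-rank state $\sigma$ on $X$, define the cp map
\begin{equation}
\cR_\sigma(Z)=\sigma^{-1}\otimes\tr_X[(\sigma\otimes\eye)Z],
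\end{equation}
and let $\Lambda_\sigma$ be the cp map whose adjoint is
$\cR_\sigma\circ\Lambda^\dagger$. The first lemma is a weighted form of the
facts quoted from Ref.~\cite{hh}.

\begin{lemma}\label{weighted}
(i) If $Z$ is separable, then $Z\le\cR_\sigma(Z)$.
(ii) If $Z$ is Hermitian and has non-negative expectation in every product
vector, then $Z+\cR_\sigma(Z)\ge0$.
\end{lemma}
\begin{proof}
For (i), it suffices to note that $P\ge0$ on $X$ implies
$\sigma^{1/2}P\sigma^{1/2}\le(\tr\sigma P)\eye$. For (ii), \eqref{wick} gives
\[
Z+\cR_\sigma(Z)=\Ex\left[\sigma^{-1/2}\proj g\sigma^{-1/2}\otimes
\bra g\sigma^{1/2}Z\sigma^{1/2}\ket g\right]
\]
with $g$ Gaussian in $X$, and both tensor factors are positive.
\end{proof}

The next lemma chooses the weight $\sigma$ so that no dimension appears.

\begin{lemma}\label{key}
Let $\Lambda$ be cp, with $\tr\Lambda(\omega)\le\kappa$ for every product state
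$\omega$. Then for every $G$,
\begin{equation}
\inf_\sigma Q_{\Lambda_\sigma}(G)\le\kappa\,(\na G+\nb G)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. Using \eqref{schmidt}, put
\[
\gamma=\tr_YG^\dagger G,\qquad \eta=\sum_js_jG_j^\dagger G_j,\qquad
\sigma=\frac1s\Big(\sqrt\gamma+\eta+\frac{\epsilon\eye}{|X|}\Big),
\]
where $s=\na G+\nb G+\epsilon$ makes $\sigma$ a state. We bound the two terms
in \eqref{Q}. First,
\begin{equation}\label{t1}
\tr\Lambda_\sigma(G^\dagger G)
=\tr\big[G^\dagger G\,\cR_\sigma(\Lambda^\dagger(\eye))\big]
\le\kappa\tr\sigma^{-1}\gamma\le\kappa s\na G .
\end{equation}
The first inequality holds because the hypothesis gives
$\tr_X[\sigma\Lambda^\dagger(\eye)]\le\kappa\eye$. The second holds because
$\sqrt\gamma\le s\sigma$ implies $\gamma^{1/4}\sigma^{-1}\gamma^{1/4}\le s\eye$.

Next, $\Lambda_\sigma$ has the Kraus operators
$V_i(\sigma^{1/2}\ket l\!\bra k\sigma^{-1/2}\otimes\eye)$, where $k,l$ label a
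basis of $X$. With $V_{ij}=V_i(\eye\otimes\ket j)$, we have
\begin{align}
q_{\Lambda_\sigma}(G)^2
&=\sum_i\Big\|\sum_js_j\,\sigma^{-1/2}G_j^\dagger V_{ij}\sigma^{1/2}\Big\|_2^2\\
&\le\|\sigma^{-1/2}\eta\,\sigma^{-1/2}\|\sum_{i,j}s_j\|V_{ij}\sigma^{1/2}\|_2^2\\
&\le s\sum_js_j\tr\Lambda(\sigma\otimes\proj j)\\
&\le\kappa s\nb G .\label{t2}
\end{align}
For the first inequality, regard the sum over $j$ as the block row
$(\sqrt{s_j}\,\sigma^{-1/2}G_j^\dagger)_j$ times the block column
$(\sqrt{s_j}\,V_{ij}\sigma^{1/2})_j$, and use $\|UV\|_2\le\|U\|\|V\|_2$. The
second inequality uses $\eta\le s\sigma$, and the third uses the hypothesis.
Add \eqref{t1} and \eqref{t2} and let $\epsilon\to0$.
\end{proof}

Now let $\cM:XY\to A_1B_1O$ be cptp, where Alice receives $A_1$, Bob receives
$B_1O$, and $|A_1|=|B_1|=L$. Define two maps into $O$ by
\begin{equation}
\cN(\omega)=\tr_{A_1B_1}\cM(\omega),\qquad
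\cN_0(\omega)=\bra{\Phi_L}\cM(\omega)\ket{\Phi_L}.
\end{equation}

\begin{lemma}\label{main}
For every $G:XY\to O$,
\begin{equation}
\sqrt L\,q_{\cN_0}(G)\le
\begin{cases}
\nb G,&\cM\in\RNE,\\[2pt]
\sqrt{2+\delta}\,\big(\na G+\nb G\big),&\cM\in\DNE_\delta,\\[2pt]
\sqrt{1+\delta\rank G}\,\big(\na G+\nb G+\|G\|_1\big),&\cM\in\NE_\delta.
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Let $\cM\in\RNE$, and fix $j$ in \eqref{schmidt}. Let $\Omega$ be the output of
$\cM\otimes\mathrm{id}_E$ on the unnormalized vector
$(\sum_k\ket k^X\ket k^E)\otimes\ket j^Y$. It is separable across $A_1E:B_1O$,
and $\Omega^E=\eye$. By \eqref{red}, $\Omega\le\Omega^{A_1E}\otimes\eye$, so
$\bra{\Phi_L}\Omega\ket{\Phi_L}\le\eye^{OE}/L$. Taking the expectation in
$\sum_kG_j\ket k\otimes\ket k^E$ gives $q_{\cN_0}(G_j\otimes\bra j)^2\le1/L$.
The first bound follows by the triangle inequality.

Let $\cM\in\DNE_\delta$, and put $\Lambda=\cN+L\cN_0$. The operator
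\[
\Lambda^\dagger(\proj h)=\cM^\dagger\big[(\eye+L\Phi_L)\otimes\proj h\big]
\]
is separable for every $h$. By \eqref{red}, $\tr\Lambda(\omega)\le2+\delta$ for
product states $\omega$. Hence
\[
Lq_{\cN_0}(G)^2\le Q_\Lambda(G)\le\inf_\sigma Q_{\Lambda_\sigma}(G)
\le(2+\delta)(\na G+\nb G)^2,
\]
where the inequalities follow from \eqref{Q}, Lemma~\ref{weighted}(i) and
Lemma~\ref{key}, in that order.

Finally, let $\cM\in\NE_\delta$. For a product state $\omega$, choose a
separable state $\Omega$ with $\cM(\omega)\le(1+\delta)\Omega$. Then
\begin{equation}\label{dom}
L\cN_0(\omega)\le(1+\delta)\Omega^O\le\cN(\omega)+\delta\eye .
\end{equation}
The first inequality follows by applying \eqref{red} to the separable operators
$\bra h\Omega\ket h$ on $A_1B_1$. The second holds because
$(1+\delta)\Omega^O-\cN(\omega)$ is positive with trace $\delta$.

Let $\Pi$ project onto the range of $G$, and put
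\[
\Gamma(\omega)=L\,\Pi\cN_0(\omega)\Pi,\qquad
\Lambda(\omega)=\Pi\cN(\omega)\Pi+\delta(\tr\omega)\Pi,\qquad
\kappa=1+\delta\rank G .
\]
Then $q_\Gamma(G)^2=Lq_{\cN_0}(G)^2$ and $\Lambda^\dagger(\eye)\le\kappa\eye$.
By \eqref{dom}, Lemma~\ref{weighted}(ii) applies to
$Z=(\Lambda-\Gamma)^\dagger(\proj h)$. Since
$\Gamma_\sigma^\dagger(\proj h)\ge0$, it yields
$\Gamma^\dagger(\proj h)\le(\Lambda+\Lambda_\sigma)^\dagger(\proj h)$ for all
$h$ and $\sigma$. Therefore
\begin{align}
Lq_{\cN_0}(G)^2\le Q_\Gamma(G)
&\le Q_\Lambda(G)+\inf_\sigma Q_{\Lambda_\sigma}(G)\\
&\le\kappa\big[\|G\|_1^2+\|G\|_2^2+(\na G+\nb G)^2\big]\\
&\le\kappa\big(\|G\|_1+\na G+\nb G\big)^2,
\end{align}
where the second line uses \eqref{Q} and Lemma~\ref{key}, and the third uses
$\|G\|_2^2\le\|G\|_1\na G$.
\end{proof}

\section{Strong converses for state merging beyond LOCC}

We take the task of Refs.~\cite{how,sharma} and change only the class of
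operations.

\begin{definition}[State merging in a class $\cC$]
Let $\Psi^{ABR}$ be pure and $\rho=\Psi^{AB}$. A protocol is a map
$\cM:AA_0\otimes BB_0\to A_1\otimes B_1O$ in $\cC$, where $O$ is a copy of $AB$
held by Bob, $|A_0|=|B_0|=K$ and $|A_1|=|B_1|=L$. Its fidelity is
\[
F\big(\Phi_L^{A_1B_1}\otimes\Psi^{OR},\
\cM(\Psi^{ABR}\otimes\Phi_K^{A_0B_0})\big),
\]
and $F_\cC(K,L)$ is the supremum of this over protocols. For
$\Psi^{\otimes n}$, let $F_{\cC,n}(r)$ be the supremum of $F_\cC(K,L)$ over all
$K,L$ with $\log K-\log L\le nr$. The \textbf{cost} is the infimum of the $r$
for which $F_{\cC,n}(r)\to1$. The \textbf{strong converse exponent} is
$\lim_n-\frac1n\log F_{\cC,n}(r)^2$. The parameter $\delta$ of a class may
depend on $n$.
\end{definition}

We write $F_\to$ for the optimal fidelity under one-way LOCC, and
$F_\leftarrow$ for the same quantity with the roles of $A$ and $B$ exchanged.
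We need the following results on one-way LOCC.

\begin{theorem}[Horodecki, Oppenheim and Winter \cite{how}; Berta, Cheng,
Rubboli and Tomamichel {\cite[Theorem 3.1]{bcrt}}]\label{known}
Under one-way LOCC the cost is $S(A|B)_\rho$. For every real $r$, the strong
converse exponent is
\begin{equation}
e_{A|B}(r)=\max_{\alpha\in[1,2]}\frac{2(\alpha-1)}{\alpha}
\left[H^\uparrow_{\alpha,\alpha/2}(A|B)_\rho-r\right],
\end{equation}
and it is positive exactly when $r<S(A|B)_\rho$. Here
\[
H^\uparrow_{\alpha,\alpha/2}(A|B)_\rho=\sup_\tau\frac1{1-\alpha}
\log\tr\big[\rho\,(\eye\otimes\tau^{2(1-\alpha)/\alpha})\,\rho\big]^{\alpha/2},
\]
with $\tau$ a full-rank state on $B$ and a limit taken at $\alpha=1$.
\end{theorem}

To apply Lemma~\ref{main} to a protocol, take $X=AA_0$ and $Y=BB_0$. For
$G:AB\to O$, put $\hat G=G\otimes\bra{\Phi_K}$ and $q(G)=q_{\cN_0}(\hat G)$.
Then $\hat G$ has the same rank and trace norm as $G$, while
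\begin{equation}\label{hat}
\na{\hat G}=\sqrt K\na G,\qquad\nb{\hat G}=\sqrt K\nb G .
\end{equation}
Regard $\rho$ as an operator from $AB$ to $O$. Every $V:XY\to O$ satisfies
$\bra\Psi V\ket\Psi\ket{\Phi_K}=\tr\hat\rho^\dagger V$. Hence the fidelity $F$
of the protocol and the seminorm $q$ obey
\begin{equation}\label{Fq}
F=q(\rho),\qquad q(G)\le\|G\|_1 .
\end{equation}
For example, every non-entangling protocol satisfies
$\sqrt L\,F\le1+\sqrt K(\na\rho+\nb\rho)$. The numbers $2\log\na\rho$ and
$2\log\nb\rho$ are the two R\'enyi coherent informations of order $2$ in
Lemma~4 of Ref.~\cite{sharma}.

\subsection{Exact costs and exponents}

\begin{theorem}[Comparison with one-way LOCC]\label{oneshot}
For every pure $\Psi^{ABR}$, all $K,L$ and all $\delta\ge0$,
\begin{align}
F_\to&\le F_\RNE\le2F_\to,\label{c1}\\
\max\{F_\to,F_\leftarrow\}&\le F_{\DNE_\delta}
 \le4\sqrt{2+\delta}\,(F_\to+F_\leftarrow),\label{c2}\\
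\max\{F_\to,F_\leftarrow,L^{-1/2}\}&\le F_{\NE_\delta}
 \le\sqrt{1+\delta\rank\rho}\,\big(4F_\to+4F_\leftarrow+L^{-1/2}\big),\label{c3}
\end{align}
where all fidelities are evaluated at $(K,L)$.
\end{theorem}
\begin{proof}
One-way LOCC lies in every class. Exchanging $AA_0$ with $BB_0$ and then
running one-way LOCC is in $\DNE$ and gives $F_\leftarrow$. Moving $AB$ to $O$,
discarding $A_0B_0$ and preparing $\ket{1}^{A_1}\ket{1}^{B_1}$ is in $\NE$ and
gives $L^{-1/2}$. This proves the lower bounds.

For the upper bounds, let $t=K/L$ and
\begin{equation}\label{f}
f_\to=\min_G\big\{\|\rho-G\|_1+\sqrt t\,\nb G\big\},\qquad
f_\leftarrow=\min_H\big\{\|\rho-H\|_1+\sqrt t\,\na H\big\}.
\end{equation}
Lemma~\ref{locc} in the appendix gives $f_\to\le2F_\to$ and
$f_\leftarrow\le2F_\leftarrow$. Let $G$ and $H$ attain the minima. For a
protocol in $\RNE$, Lemma~\ref{main}, \eqref{hat} and \eqref{Fq} give
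$F\le q(\rho-G)+q(G)\le f_\to$, which proves \eqref{c1}.

For the other two classes we need one operator that is small in both norms.
Take the projector $\Pi$ from Lemma~\ref{joint}, let $\Pi_\rho$ project onto the
range of $\rho$, and put $J=\Pi_\rho[G\Pi+H(\eye-\Pi)]$. Then
$\rank J\le\rank\rho$, and
\begin{equation}
u:=\|\rho-J\|_1\le\|\rho-G\|_1+\|\rho-H\|_1,\qquad
v:=\na J+\nb J\le2(\nb G+\na H).
\end{equation}
The bound on $u$ holds because
$\rho-J=\Pi_\rho[(\rho-G)\Pi+(\rho-H)(\eye-\Pi)]$. It follows that
\begin{equation}\label{uv}
2u+\sqrt t\,v\le2(f_\to+f_\leftarrow)\le4(F_\to+F_\leftarrow).
\end{equation}
Now $F\le u+q(J)$ and $\|J\|_1\le1+u$. Lemma~\ref{main} therefore gives
\begin{align}
F&\le u+\sqrt{2+\delta}\,\sqrt t\,v&&\text{in }\DNE_\delta,\\
F&\le u+\sqrt{1+\delta\rank\rho}\,\Big(\sqrt t\,v+\frac{1+u}{\sqrt L}\Big)
&&\text{in }\NE_\delta .
\end{align}
Together with \eqref{uv}, these prove \eqref{c2} and \eqref{c3}.
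\end{proof}

\begin{theorem}[Strong converses with exact exponents]\label{exponents}
Let $\Psi^{ABR}$ be pure and let $r$ be real.
\begin{enumerate}
\item In $\RNE$, the cost is $S(A|B)$ and the strong converse exponent is
$e_{A|B}(r)$.
\item In $\DNE_{\delta_n}$ with $\log(1+\delta_n)=o(n)$, the cost is
$\min\{S(A|B),S(B|A)\}$ and the exponent is $\min\{e_{A|B}(r),e_{B|A}(r)\}$.
\item In $\NE_{\delta_n}$ with $0\le\delta_n\le(\rank\rho)^{-n}$, the cost is
$\min\{S(A|B),S(B|A),0\}$ and the exponent is
$\min\{e_{A|B}(r),e_{B|A}(r),(-r)_+\}$.
\end{enumerate}
In each case the exponent is positive at every rate below the cost.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{oneshot} to $\Psi^{\otimes n}$ and take suprema over $K,L$
with $K/L\le2^{nr}$. The prefactors are $2^{o(n)}$ and do not depend on $K$ or
$L$. The supremum of $1/L$ is $1/\lceil2^{-nr}\rceil$, which has exponent
$(-r)_+$. Theorem~\ref{known} now gives the exponents, and shows that they are
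positive below the stated costs. Above a stated cost, one of the lower bounds
in Theorem~\ref{oneshot} tends to $1$.
\end{proof}

For $\RNE$ and $\NE$, the separability of the output entered only through
\eqref{red}, which also holds for PPT operators. Hence part~1 holds for
completely PPT-preserving maps, and part~3 holds for the class of all cptp maps
that send PPT states to PPT states.

\subsection{One-shot cost under non-entangling operations}

Constant factors say little when the fidelity is close to $1$. In that range
Lemma~\ref{main} is still tight up to a constant number of ebits. Let $p(K,L)$
be the maximum of $\operatorname{Re}\tr\rho W$ over $W=W_1+W_2+W_3$ subject to
\begin{equation}\label{sdp}
W^\dagger W\le\eye,\qquad
\tr_AW_1^\dagger W_1\le\frac KL\eye,\qquad
\tr_BW_2^\dagger W_2\le\frac KL\eye,\qquad
W_3^\dagger W_3\le\frac1L\eye .
\end{equation}
Each constraint bounds the operator norm of a matrix that is linear in the
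variables, so this is a semidefinite program.

\begin{theorem}[One-shot cost]\label{sdpthm}
For every pure $\Psi^{ABR}$ and all $K,L$,
\begin{equation}
p(K,18L)\le F_\NE(K,L)\le p(K,L).
\end{equation}
\end{theorem}
\begin{proof}
Given a protocol, choose $c_i$ in \eqref{q} so that
$W=\sum_ic_iV_i(\eye\otimes\ket{\Phi_K})$ has $\tr\rho W=F$, where the $V_i$
are Kraus operators of $\cN_0$. Then $W$ is a contraction, and by
Lemma~\ref{main},
\[
|\tr G^\dagger W|\le q(G)\le\sqrt{K/L}\,(\nb G+\na G)+\|G\|_1/\sqrt L
\quad\text{for all }G .
\]
The right side is the support function of the sum of the three compact convex
sets allowed for $W_1,W_2,W_3$. So $W$ lies in that sum, and $F\le p(K,L)$.

For the lower bound we may assume $L\ge2$, since $F_\NE(K,1)=1$. Take optimal
operators for $p(K,18L)$, tensor each with $\bra{\Phi_K}$, and keep their
names. Define the cp map
\[
\Lambda(\omega)=3\big[W_1(\eye\otimes\omega^Y)W_1^\dagger
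+W_2(\omega^X\otimes\eye)W_2^\dagger+W_3\omega W_3^\dagger\big],
\]
which has $\Lambda^\dagger(\eye)\le\eye/(2L)$. Put $D=\eye-W^\dagger W$ and
$\Theta(Z)=2\Lambda(W^\dagger ZW)$, so that $\Theta^\dagger(\eye)\le\eye/L$.
For separable $\omega$,
\[
W\omega W^\dagger\le3\sum_kW_k\omega W_k^\dagger\le\Lambda(\omega)
\le2\Lambda(D\omega D)+\Theta(W\omega W^\dagger).
\]
The first inequality is Cauchy--Schwarz, the second is \eqref{red}, and the
third follows from $\omega\le2D\omega D+2W^\dagger W\omega W^\dagger W$.
Since $\Theta^j\to0$, iteration gives
\[
W\omega W^\dagger\le\Gamma(\omega):=2\sum_{j\ge0}\Theta^j\big(\Lambda(D\omega D)\big)
\]
for separable $\omega$. The map $\Gamma$ is cp, and summing the geometric
series gives $(L-1)\Gamma^\dagger(\eye)\le D^2\le D$. Hence
\[
\omega\mapsto\Phi_L\otimes W\omega W^\dagger+\Phi_L^\perp\otimes(L-1)\Gamma(\omega)
\]
is cp and does not increase the trace. By \eqref{iso} it preserves
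separability. Complete it to a cptp map by preparing a fixed product state with
the remaining probability. The result is in $\NE$ and has fidelity at least
$p(K,18L)$.
\end{proof}

Fix $K$ and a target fidelity $F\in(0,1]$, and let $L_*$ be the largest integer
with $p(K,L_*)\ge F$. The largest attainable $L$ lies between
$\max\{1,\lfloor L_*/18\rfloor\}$ and $L_*$. This fixes the one-shot cost
within $\log36<6$ ebits.

\section{Strong converse with vanishing entanglement generation}

Part~2 of Theorem~\ref{exponents} tolerates any subexponential $\delta_n$,
whereas part~3 asks for an exponentially small one. We now show that some such
restriction is necessary. We use the generalized quantum Stein's lemma in the
following form.

\begin{theorem}[Hayashi and Yamasaki \cite{hy}; Lami \cite{lami}]\label{stein}
For every $s<E^\infty(\rho)$ there are operators $0\le T_n\le\eye$ such that
$\tr T_n\rho^{\otimes n}\to1$ and, for large $n$,
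$\tr T_n\omega\le2^{-ns}$ for all separable states $\omega$.
\end{theorem}

\begin{theorem}[Cost with vanishing generation]\label{ane}
Let $\delta_n>0$ and $|\log\delta_n|=o(n)$. In $\NE_{\delta_n}$ the cost is
$-E^\infty(\rho)$, and the fidelity decays exponentially at every smaller rate.
\end{theorem}
\begin{proof}
Rates $r\ge0$ are already achievable in $\NE$. For $0<-r<s<E^\infty(\rho)$,
take $K=1$, $L=\lceil2^{-nr}\rceil$, a fixed product state $\xi$, and
\[
\cM(\omega)=\Phi_L\otimes T_n\omega T_n+\tr[(\eye-T_n^2)\omega]\,\xi .
\]
The fidelity is at least $\tr T_n\rho^{\otimes n}$, which tends to $1$. Replacing
$\Phi_L$ by the larger operator $\sum_l\proj{ll}$ makes the output separable.
For separable $\omega$, it raises the trace by at most $L2^{-ns}$, which is
below $\delta_n$ for large $n$. So $\cM\in\NE_{\delta_n}$.

The converse is the monotonicity argument of Refs.~\cite{bp,sharma} across the
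cut $A:B$. Let $S_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\tr\rho^\alpha
\sigma^{1-\alpha}$ with $\alpha\in(1,2]$, and let $\sigma_n$ be a full-rank
separable state on $n$ copies. Run a protocol and then test for $\Phi_L$. The
input $\rho^{\otimes n}\otimes\Phi_K$ passes with probability at least $F^2$.
The separable input $\sigma_n\otimes\frac1K\sum_k\proj{kk}$ passes with
probability at most $(1+\delta_n)/L$. Data processing for $S_\alpha$
\cite{petz} gives
\[
\log F\le\frac{\alpha-1}{2\alpha}
\big[nr+S_\alpha(\rho^{\otimes n}\|\sigma_n)+\log(1+\delta_n)\big].
\]
If $r<-E^\infty(\rho)$, there are $m$, a full-rank separable $\sigma$ and
$\alpha>1$ with $S_\alpha(\rho^{\otimes m}\|\sigma)<-mr$. Take
$\sigma_n=\sigma^{\otimes\lfloor n/m\rfloor}$, completed by maximally mixed
states. The bracket is then at most $-cn+o(n)$ for some $c>0$.
\end{proof}

\section{An example with the full transition}

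Let $A=CD$ and $B=C'D'$, where all four systems have dimension $d\ge2$, and let
\begin{equation}
\rho_d=\Phi_d^{CC'}\otimes\frac{\eye^D}{d}\otimes\frac{\eye^{D'}}{d}.
\end{equation}
Both conditional entropies vanish, although the state contains $\log d$ perfect
ebits. Keeping these ebits and moving only $D$ to Bob is not non-entangling,
because $C$ and $D$ may be entangled in other inputs.

\begin{theorem}[Yield against entanglement generation]\label{example}
Let $0\le\delta\le1$. Every $\NE_\delta$ protocol for a purification of
$\rho_d$ satisfies
\begin{equation}\label{ex}
F^2\le36\,\frac KL\max\{1,d\sqrt\delta\}.
\end{equation}
There is such a protocol with $F=1$, $K=1$ and
$L=\max\{1,\lfloor d\sqrt\delta/2\rfloor\}$. Consequently, for
$\delta_n=2^{-n\theta}$ with $\theta\ge0$, the cost in $\NE_{\delta_n}$ is
$-(\log d-\theta/2)_+$, with an exponential strong converse.
\end{theorem}
\begin{proof}
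For $1\le k\le d$, the state $\rho_d$ is an average of states
$G=\Phi_d\otimes\pi\otimes\pi'$, where $\pi$ and $\pi'$ are maximally mixed on
$k$-dimensional subspaces. These have $\rank G=k^2$, $\|G\|_1=1$ and
$\na G=\nb G=\sqrt{d/k}$. Convexity of $q$ and Lemma~\ref{main} give
\[
LF^2\le(1+\delta k^2)\big(1+2\sqrt{Kd/k}\big)^2\le9K(1+\delta k^2)\,d/k .
\]
Take $k=d$ if $\delta\le d^{-2}$, and $k=\lfloor\delta^{-1/2}\rfloor$
otherwise. This proves \eqref{ex}.

For achievability we may assume $2\le L\le d\sqrt\delta/2$. For an input
$\omega$, put $\mu=\omega^{DD'}$ and $\nu=\bra{\Phi_d}\omega\ket{\Phi_d}$. The
protocol outputs
\begin{equation}\label{out}
\Phi_L\otimes\nu+\Phi_L^\perp\otimes(\mu-\nu),
\end{equation}
with $DD'$ given to Bob, who also prepares $\Phi_d$ locally. This map is cptp
and has fidelity $1$.

By convexity it suffices to check membership in $\NE_\delta$ on a pure product
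input $\ket a\ket b$. Let $k=\lfloor d/(2L)\rfloor$, and let $P$ project onto
$k$ leading eigenvectors of the marginal $a^C$. Then $\nu=\proj{v_1+v_2}$,
where
\[
\ket{v_1}=\bra{\Phi_d}P\ket a\ket b,\qquad
\ket{v_2}=\bra{\Phi_d}(\eye-P)\ket a\ket b .
\]
Since $\|P\ket{\Phi_d}\|^2=k/d$, we have $\proj{v_1}\le(k/d)\mu$. Since
$(\eye-P)a^C(\eye-P)\le\eye/(k+1)$, we have
$\|v_2\|^2\le1/((k+1)d)\le2L/d^2$. Therefore
\[
L\nu\le\mu+\Delta,\qquad\Delta=2L\proj{v_2},\qquad
\tr\Delta\le4L^2/d^2\le\delta .
\]
By \eqref{iso}, adding $\Phi_L^\perp\otimes\Delta$ to \eqref{out} makes it
separable, so the protocol is in $\NE_\delta$. The last claim follows because
$\rho_d^{\otimes n}=\rho_{d^n}$ up to local relabelling.
\end{proof}

For $\rho_d$, the costs in Theorem~\ref{exponents}(3) and Theorem~\ref{ane}
differ by $\log d$. Since $\rank\rho_d=d^2$, the cost leaves its
non-entangling value exactly when $\theta<\log\rank\rho_d$. The hypothesis
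$\delta_n\le(\rank\rho)^{-n}$ in Theorem~\ref{exponents} therefore cannot be
relaxed to $\delta_n\le(\rank\rho)^{-cn}$ for any $c<1$.

\section{Conclusions}

Preservation of separability in the presence of a reference, the one property
of LOCC that Sharma's converse uses, already forces the optimal exponent of
one-way LOCC. Without the reference the cost can fall. At the level of costs
and strong converse exponents, two operations account for the whole change:
exchanging the parties, and giving everything to Bob. For non-entangling
operations this conclusion can fail once a vanishing amount of entanglement
generation is allowed, while for dually non-entangling operations it persists.

We have not determined the exact exponent in Theorem~\ref{ane}, nor the cost at
$\delta_n=2^{-n\theta}$ for general states when $0<\theta<\log\rank\rho$. The
constants in Theorems~\ref{oneshot} and~\ref{sdpthm} have not been optimized.

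\appendix

\section{Two auxiliary lemmas}

\begin{lemma}\label{joint}
For any $G,H:AB\to O$ there is a projector $\Pi$ on $AB$ such that
$J=G\Pi+H(\eye-\Pi)$ satisfies $\na J+\nb J\le2(\nb G+\na H)$.
\end{lemma}
\begin{proof}
Let $\tau_A=(\tr_BH^\dagger H)^{1/2}$ and $\tau_B=(\tr_AG^\dagger G)^{1/2}$,
with traces $x=\na H$ and $y=\nb G$. Taking inverses on the supports, we can
write $H=H'\tau_A^{1/2}$ and $G=G'\tau_B^{1/2}$ with $\|H'\|_2^2=x$ and
$\|G'\|_2^2=y$. H\"older's inequality gives, for every $V$,
\[
\na{V\tau_A^{1/2}}\le\sqrt x\,\|V\|_2,\qquad
\nb{V\tau_B^{1/2}}\le\sqrt y\,\|V\|_2 .
\]
The operators $\tau_A\otimes\eye$ and $\eye\otimes\tau_B$ commute. Let $\Pi$
project onto their joint eigenspaces on which the second is at most the first.
Then $\tau_B^{1/2}\Pi=\Pi\tau_B^{1/2}=U\tau_A^{1/2}$ for a contraction $U$.
Hence $\nb{G\Pi}\le y$ and $\na{G\Pi}\le\sqrt{xy}$. In the same way,
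$\na{H(\eye-\Pi)}\le x$ and $\nb{H(\eye-\Pi)}\le\sqrt{xy}$. The four bounds add
up to at most $2(x+y)$.
\end{proof}

The last lemma concerns only one-way LOCC. Its proof combines a random
measurement, as in Ref.~\cite{how}, with the truncation method of Haagerup and
Musat \cite{hm}.

\begin{lemma}\label{locc}
The quantities in \eqref{f} satisfy $f_\to\le2F_\to$ and
$f_\leftarrow\le2F_\leftarrow$.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first inequality. The dual unit ball of an
infimal convolution of two norms is the intersection of their dual unit balls.
So $f_\to$ is the maximum of $|\tr\rho W|$ over contractions $W$ with
$\tr_AW^\dagger W\le(K/L)\eye$. Tensoring such a $W$ with $\bra{\Phi_K}$ gives
an element of
\[
\mathcal B=\{W:XY\to O\ :\ \|W\|\le1,\ \tr_XW^\dagger W\le\eye/L\}.
\]
Hence $f_\to\le\hat f:=\max_{W\in\mathcal B}|\tr\hat\rho^\dagger W|$. Let $W$
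attain this maximum and put $P=W^\dagger W$.

Let $g=(g_1,\dots,g_L)$ be independent standard Gaussian vectors in $X$. Put
$T=\sum_l\bra{g_l}P\ket{g_l}$, a positive operator on $Y$, and let
$c(z)=\min\{1,z^{-1/2}\}$ with $c(0)=1$. Alice and Bob use the Kraus operators
\[
M_g=\frac1{\sqrt L}\sum_l\ket l^{A_1}\bra{g_l},\qquad
N_g=\sum_l\ket l^{B_1}\otimes W\big(\ket{g_l}\otimes c(T)\big).
\]
Since $\Ex M_g^\dagger M_g=\eye$, Alice's operators form an instrument, and she
sends its outcome $g$ to Bob. Since $N_g^\dagger N_g=Tc(T)^2\le\eye$, Bob can
complete $N_g$ to a channel. (By Carath\'eodory's theorem, finitely many
outcomes reproduce both the normalization and the fidelity.) Now
\[
\Ex\bra{\Phi_L}(M_g\otimes N_g)=W(\eye-D),\qquad
D=\Ex\big[\proj{g_1}\otimes(\eye-c(T))\big],
\]
so Jensen's inequality gives $F_\to\ge|\tr\hat\rho^\dagger W(\eye-D)|$.

We claim that $\sqrt8\,WD\in\mathcal B$. Applying \eqref{wick} to the blocks of
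$P$ gives
\[
\Ex\big[\proj{g_1}\otimes T\big]=P+\eye\otimes L\tr_XP\le2\eye,\qquad
\Ex T^2=(L\tr_XP)^2+L\tr_X(P^2)\le2\eye .
\]
Since $0\le1-c(z)\le4z/27$, the first relation gives
$\|WD\|\le8/27<1/\sqrt8$. For a unit vector $v\in Y$, let
$w_l=W\big(\ket{g_l}\otimes(\eye-c(T))\ket v\big)$. Summing over a basis
$\ket k$ of $X$, we have
\begin{align}
\sum_k\big\|WD\ket k\ket v\big\|^2
&=\sum_k\big\|\Ex\braket{g_1|k}w_1\big\|^2\le\Ex\|w_1\|^2\\
&=\frac1L\,\Ex\bra vT(\eye-c(T))^2\ket v
\le\frac{\bra v\Ex T^2\ket v}{16L}\le\frac1{8L}.
\end{align}
Here the first inequality is Bessel's, the next equality uses the symmetry
among the $g_l$, and the second inequality uses $(\sqrt z-1)_+\le z/4$. This
proves the claim. It follows that $\hat f\le F_\to+\hat f/\sqrt8$, and so
$f_\to\le\hat f\le2F_\to$.
\end{proof}

\end{document}
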